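# A short proof of Chieu's formula for the subdifferentials of integral functionals on $L_1(\Omega,E)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mu$ be an atomless $\sigma$-finite complete measure, $E$ a separable Banach space, and $f$ a jointly measurable integrand such that $F(u)=\int_\Omega f(\omega,u(\omega))\,d\mu$ is a finite integral for every $u\in L_1(\Omega,E)$. Chieu proved that the Fréchet, limiting and Fenchel subdifferentials of $F$ coincide and are described by a pointwise inequality. We prove this theorem directly, under the same assumptions. The coincidence follows by cutting a perturbation into finitely many small pieces and adding the resulting inequalities. The pointwise description needs one measurable selection, which we construct. Neither Giner's theorem on local minimizers nor essential infima are used.

*Keywords:* Integral functional; Fréchet subdifferential; Limiting subdifferential; Fenchel subdifferential; Atomless measure

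## 1. Introduction

This note concerns the functional
$$F(u)=\int_\Omega f(\omega,u(\omega))\,d\mu(\omega),\qquad u\in L_1(\Omega,E). \tag{1.1}$$
Throughout, the measure space $(\Omega,\mathcal A,\mu)$ is atomless, $\sigma$-finite and complete, the Banach space $E$ is separable, and $f:\Omega\times E\to\bar{\mathbb R}$ is $\mathcal A\otimes\mathcal B(E)$-measurable. The norm of $L_1(\Omega,E)$ is $\|u\|=\int_\Omega\|u(\omega)\|\,d\mu$, and $f(u)$ denotes the function $\omega\mapsto f(\omega,u(\omega))$.

Assuming that every $f(u)$ is integrable, Chieu [4, Theorem 3.2] showed that the Fréchet and limiting subdifferentials of $F$ equal its Fenchel subdifferential, and computed them in terms of $f$. His proof passes from a local inequality for $F$ to a global one by way of the integrand. It applies Giner's theorem on local minimizers [6] to a sequence of auxiliary integrands, identifies their essential infima by a theorem of Bourass and Giner [3], and integrates again. The subject was taken up by Penot [13] and by Giner and Penot [8]. Giner [7, Corollary 9.7] recovers the Fréchet part of the result from subdifferentiability criteria on $L_p$. We know [8,13] only from summaries and citations, so we make no line-by-line comparison with them.

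We show that the passage through the integrand is unnecessary. The increment of $F$ and the $L_1$-norm are both additive over perturbations with disjoint supports, and every perturbation is a finite sum of small ones with disjoint supports. A local subgradient inequality therefore adds up to a global one. This proves that the three subdifferentials coincide without measurable selections, essential infima, or a description of the dual of $L_1(\Omega,E)$. The cutting device is an old one in the theory of superposition operators, where it is used to prove boundedness [10, Chapter I].

The pointwise formula then has to be checked only for the Fenchel subdifferential. This is done by the usual selection argument, familiar from Rockafellar's work [14]. The formula itself implies the selection statement that we use (Remark 3.3), so we prove that statement too.

Section 2 gives the definitions and the tools from measure theory. Section 3 proves the theorem.

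## 2. Preliminaries

Let $X$ be a Banach space, $\varphi:X\to\bar{\mathbb R}$ a function finite at $x$, and $\varepsilon\geqslant0$. The *$\varepsilon$-Fréchet* and *Fenchel subdifferentials* are
$$\hat\partial_\varepsilon\varphi(x):=\Big\{x^*\in X^*\ \Big|\ \liminf_{h\to0}\frac{\varphi(x+h)-\varphi(x)-\langle x^*,h\rangle}{\|h\|}\geqslant-\varepsilon\Big\},$$
$$\partial^{Fen}\varphi(x):=\{x^*\in X^*\mid \varphi(x+h)-\varphi(x)\geqslant\langle x^*,h\rangle\ \ \forall h\in X\}.$$
The *Fréchet subdifferential* is $\hat\partial\varphi(x):=\hat\partial_0\varphi(x)$. The *limiting subdifferential* $\partial\varphi(x)$ consists of the weak\* limits of sequences $x_k^*\in\hat\partial_{\varepsilon_k}\varphi(x_k)$ with $\varepsilon_k\downarrow0$, $x_k\to x$ and $\varphi(x_k)\to\varphi(x)$. The definitions give
$$\partial^{Fen}\varphi(x)\subset\hat\partial\varphi(x)\subset\partial\varphi(x). \tag{2.1}$$

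To state the pointwise formula, one identifies $L_1(\Omega,E)^*$ with the space $L^w_\infty(\Omega,E^*)$ of essentially bounded weak\* measurable functions, through $\langle x^*,u\rangle=\int_\Omega\langle x^*(\omega),u(\omega)\rangle\,d\mu$ [5, Theorem 2.112].

If $Y$ is a separable metric space, a real function on $\Omega\times Y$ is *Carathéodory* when it is measurable in the first variable and continuous in the second. Such functions are jointly measurable. We also use two textbook facts.

(i) If $\nu$ is a finite atomless measure on $\mathcal A$ and $\delta>0$, then $\Omega$ has a finite measurable partition into sets of $\nu$-measure at most $\delta$ [2, Theorem 1.12.9].

(ii) Every $S\subset\Omega$ has a *hull*, that is, a measurable $D\supset S$ such that $\mu(D\setminus D')=0$ for every measurable $D'\supset S$. To obtain one, take a finite measure with the same null sets as $\mu$, and intersect a sequence of measurable supersets of $S$ whose measures tend to the infimum.

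The next lemma is a weak form of the von Neumann–Aumann selection theorem [1], and a reader who accepts that theorem may skip the proof. It is used only in the last step of Theorem 3.2. The proof adapts three classical ideas (see [9]): the proof that Borel sets are analytic, Marczewski's use of hulls, and von Neumann's choice of the least index. For other direct proofs, with real-valued selections, see [11,15].

**Lemma 2.1.** *Suppose that the projection of $G\in\mathcal A\otimes\mathcal B(E)$ onto $\Omega$ is not contained in a null set. Then there are $u\in L_1(\Omega,E)$ and $A\in\mathcal A$ with $0<\mu(A)<\infty$ such that $(\omega,u(\omega))\in G$ for all $\omega\in A$.*

**Proof.** Call $H\subset\Omega\times E$ *representable* if
$$H=\{(\omega,e)\mid c(\omega,e,p)=0\text{ for some }p\in P\}$$
for a nonempty Polish space $P$ and a Carathéodory function $c:\Omega\times(E\times P)\to[0,1]$. If the sets $H_n$ are represented by $(P_n,c_n)$, $n\geqslant1$, then $\bigcup_nH_n$ is represented on the disjoint sum of the $P_n$, using $c_n$ on the $n$th summand. Also $\bigcap_nH_n$ is represented on $\prod_nP_n$ by $\sum_n2^{-n}c_n(\omega,e,p_n)$.

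A rectangle $B\times C$, with $B\in\mathcal A$ and $C$ closed, is represented by $\min\{1,\mathbf 1_{\Omega\setminus B}(\omega)+\operatorname{dist}(e,C)\}$. Its complement is a countable union of such rectangles. Hence the sets that are representable together with their complements form a $\sigma$-algebra containing $\mathcal A\otimes\mathcal B(E)$.

Let $(P,c)$ represent $G$. Give $Y:=E\times P$ a compatible complete metric bounded by $1$, and choose a countable base $U_0=Y,U_1,U_2,\dots$ of nonempty open sets. Write $j\prec i$ if $U_j\subset U_i$ and $\operatorname{diam}U_j\leqslant\frac12\operatorname{diam}U_i$. Then $U_i=\bigcup_{j\prec i}U_j$. Put
$$S_i:=\{\omega\mid c(\omega,\cdot)\text{ has a zero in }U_i\},\qquad T_i:=\Big\{\omega\ \Big|\ \inf_{U_i}c(\omega,\cdot)=0\Big\}.$$
The set $T_i$ contains $S_i$, and it is measurable because the infimum can be taken over a countable dense subset. So $S_i$ has a hull $D_i\subset T_i$. Since $S_i\subset\bigcup_{j\prec i}D_j$, the set
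$$N:=\bigcup_i\Big(D_i\setminus\bigcup_{j\prec i}D_j\Big)$$
is null. As $S_0$ is the projection of $G$, the set $D:=D_0\setminus N$ has positive measure.

For $\omega\in D$ put $i_0(\omega):=0$, and let $i_{k+1}(\omega)$ be the least $j\prec i_k(\omega)$ with $\omega\in D_j$. Such a $j$ exists because $\omega\notin N$, and each $i_k$ is measurable by induction. Fix points $y_i\in U_i$. The sets $U_{i_k(\omega)}$ decrease and have diameter at most $2^{-k}$, so $y_{i_k(\omega)}$ converges to a point $y(\omega)=(v(\omega),p(\omega))$ that depends measurably on $\omega$.

Every neighborhood of $y(\omega)$ contains some $U_{i_k(\omega)}$, and $\omega\in T_{i_k(\omega)}$. By continuity $c(\omega,y(\omega))=0$, so $(\omega,v(\omega))\in G$. Finally, choose $A\subset D$ of finite positive measure on which $v$ is bounded, and let $u$ be $v$ on $A$ and $0$ elsewhere. $\square$

## 3. Main results

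The passage from local to global is contained in the following proposition. Its statement is part of [4, Proposition 3.1]. The proof below uses only fact (i).

**Proposition 3.1.** *Assume that $f(u)\in L_1(\Omega,\mathbb R)$ for every $u\in L_1(\Omega,E)$. If $x\in L_1(\Omega,E)$, $\varepsilon\geqslant0$ and $x^*\in\hat\partial_\varepsilon F(x)$, then*
$$R(h):=F(x+h)-F(x)-\langle x^*,h\rangle\geqslant-\varepsilon\|h\|\qquad\forall h\in L_1(\Omega,E). \tag{3.1}$$

**Proof.** Let $\eta>\varepsilon$, and choose $\delta>0$ such that $R(w)\geqslant-\eta\|w\|$ whenever $\|w\|\leqslant\delta$. Given $h$, the measure $A\mapsto\int_A\|h(\omega)\|\,d\mu$ is finite. It is atomless, since it is carried by $\{h\neq0\}$ and has the same null sets there as $\mu$. By (i), there is a measurable partition $A_1,\dots,A_n$ of $\Omega$ such that each $h_i:=\mathbf 1_{A_i}h$ has norm at most $\delta$. Since $F(x+h_i)-F(x)=\int_{A_i}(f(x+h)-f(x))\,d\mu$, we have
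$$R(h)=\sum_{i=1}^nR(h_i)\geqslant-\eta\sum_{i=1}^n\|h_i\|=-\eta\|h\|. \tag{3.2}$$
Now let $\eta\downarrow\varepsilon$. $\square$

Chieu's theorem follows in full.

**Theorem 3.2.** *Let $\mu$ be atomless, $\sigma$-finite and complete, let $E$ be a separable Banach space, and let $f:\Omega\times E\to\bar{\mathbb R}$ be $\mathcal A\otimes\mathcal B(E)$-measurable, with $f(u)\in L_1(\Omega,\mathbb R)$ for every $u\in L_1(\Omega,E)$. Then, at every $x\in L_1(\Omega,E)$, the functional (1.1) satisfies*
$$\begin{aligned}\partial F(x)&=\hat\partial F(x)=\partial^{Fen}F(x)\\&=\Big\{x^*\in L^w_\infty(\Omega,E^*)\ \Big|\ \inf_{e\in E}g_0(\omega,e,x^*(\omega))\geqslant0\ \ \mu\text{-a.e.}\Big\},\end{aligned} \tag{3.3}$$
*where $g_0(\omega,e,e^*):=f(\omega,e)-f(\omega,x(\omega))-\langle e^*,e-x(\omega)\rangle$.*

**Proof.** Let $x^*\in\partial F(x)$, with $\varepsilon_k$, $x_k$, $x_k^*$ as in the definition. For every $u\in L_1(\Omega,E)$, Proposition 3.1 gives
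$$F(u)-F(x_k)-\langle x_k^*,u-x_k\rangle\geqslant-\varepsilon_k\|u-x_k\|.$$
The weak\* convergent sequence $(x_k^*)$ is bounded, so in the limit $F(u)-F(x)\geqslant\langle x^*,u-x\rangle$. Thus $\partial F(x)\subset\partial^{Fen}F(x)$, and (2.1) yields the first two equalities.

For the last one, fix any $x^*\in L^w_\infty(\Omega,E^*)$ and define $R$ as in (3.1). Put $g(\omega,e):=g_0(\omega,e,x^*(\omega))$, with $g(\omega,\cdot):=0$ on the null set where $f(x)$ is infinite. The function $g$ is jointly measurable, because $(\omega,e)\mapsto\langle x^*(\omega),e\rangle$ is Carathéodory. Moreover,
$$R\big(\mathbf 1_A(u-x)\big)=\int_Ag(\omega,u(\omega))\,d\mu\qquad(u\in L_1(\Omega,E),\ A\in\mathcal A). \tag{3.4}$$
If $\inf_eg(\omega,e)\geqslant0$ a.e., then (3.4) with $A=\Omega$ shows that $x^*\in\partial^{Fen}F(x)$. Otherwise Lemma 2.1 applies to $G=\{g<0\}$. It gives $u$ and $A$ for which (3.4) is negative, so $x^*\notin\partial^{Fen}F(x)$. $\square$

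**Remark 3.3.** (1) The proof of the first two equalities in (3.3) uses only that $\mu$ is atomless and that every $f(u)$ is integrable. It needs neither separability of $E$ nor joint measurability of $f$. In particular, applications that require only $\partial F=\hat\partial F$, such as the one in [12], do not depend on selection theory.

(2) The last equality in (3.3) implies Lemma 2.1, so every proof of the theorem also establishes that lemma. Indeed, take an integrable $w>0$ and put $f(\omega,e):=-w(\omega)\mathbf 1_G(\omega,e)$. If the conclusion of the lemma fails, then $f(u)=0$ a.e. for every $u\in L_1(\Omega,E)$, so $0\in\partial^{Fen}F(0)$. By (3.3), $f(\omega,\cdot)\geqslant0$ for a.e. $\omega$. This says that the projection of $G$ is null.

(3) In [4, Proposition 3.1], only $f(x)$ is assumed integrable, and $F(u)$ is replaced by the upper integral $I_f(u)$, the infimum of $\int_\Omega v\,d\mu$ over integrable $v\geqslant f(u)$. Our proof of (3.1) covers this case as well. Any integrable $v\geqslant f(x+h)$ satisfies
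$$I_f(x+h_i)-I_f(x)\leqslant\int_{A_i}(v-f(x))\,d\mu.$$
Summing over $i$ and taking the infimum over $v$ gives $R(h)\geqslant\sum_iR(h_i)$, which is all that (3.2) requires.

Proposition 3.1 also sharpens [4, Corollary 3.5], by which a locally Lipschitz, Fréchet differentiable $F$ is continuously differentiable. Degeneracy of the following kind is well known for superposition operators; see [16].

**Corollary 3.4.** *Under the assumptions of Theorem 3.2, if $F$ is Fréchet differentiable at one point $x$, then $F(x+h)=F(x)+\langle F'(x),h\rangle$ for all $h\in L_1(\Omega,E)$.*

**Proof.** Apply Proposition 3.1 with $\varepsilon=0$ to $F'(x)\in\hat\partial F(x)$ and to $-F'(x)\in\hat\partial(-F)(x)$. $\square$
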